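\documentclass[11pt]{article}
\usepackage[hmargin=2.5cm,vmargin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\hb}{\hat\beta}
\newcommand{\tb}{\tilde\beta^{/i}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}

\title{\textbf{A Short Proof of the Primal--Dual Equivalence\\
for Approximate Leave-One-Out}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a linear predictor be fitted to data $(x_j,y_j)\in\RR^p\times\RR$ by
\[
 \hb:=\argmin_\beta\ \sum_{j=1}^n\ell(x_j^\top\beta;y_j)+R(\beta),
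\]
where the loss $\ell$ and the regularizer $R$ are convex. Wang, Zhou, Lu,
Maleki and Mirrokni approximated its leave-one-out predictions in two ways: by
a Newton step in the primal problem, and by linearizing a proximal map in the
dual problem. Their main theorem says that the two methods agree for smooth
problems. We give a shorter proof, in which the agreement of the predictions
comes from differentiating one optimality condition with respect to one
response. This step requires no smoothness of the conjugate of $R$. We also
give short proofs of their three limit formulas, for nonsmooth losses,
nonsmooth separable regularizers and the nuclear norm.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Suppose that a regularized model is to be tuned from $n$ observations whose
dimension is comparable to $n$. Leave-one-out cross validation estimates the
risk well in this regime, but it costs $n$ fits. Approximate leave-one-out
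(ALO) replaces these fits by corrections to the full-data fit. Wang et
al.~\cite{W} derived one correction from the primal problem and another from
the dual problem, and proved that they coincide under smoothness. Accuracy
guarantees for the primal formula \cite{RM} therefore apply to the dual one.

The proof in \cite[Appendix B]{W} proceeds by calculation. It replaces the loss
and the regularizer by quadratic surrogates, computes their conjugates, and
rewrites these in the dual variables. It then solves for the proximal map of
the surrogate, computes the Jacobian of the true proximal map, and matches the
two by means of the identity $\nabla^2R^*=(\nabla^2R)^{-1}$.

The equality of the predictions needs none of these calculations. After a
rescaling, the loss is the squared loss. Let $P_{/i}$ be the objective without
observation $i$, and let $\theta_i$ be the $i$th residual. The full-data fit
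satisfies
\[
 \nabla P_{/i}(\beta)=\theta_ix_i,\qquad \theta_i+x_i^\top\beta=y_i.
\]
Since $P_{/i}$ does not involve $y_i$, differentiating in $y_i$ gives
\[
 \frac{\partial\theta_i}{\partial y_i}\,
 \Big(1+x_i^\top[\nabla^2P_{/i}]^{-1}x_i\Big)=1.
\]
The dual method divides the residual by the first factor, and the primal method
multiplies it by the second. Hence they agree. Theorem~\ref{thm:main} states
the full equivalence, and Appendix~\ref{app:main} proves it in about a page,
including the existence of the derivative.

The other three theorems in the body of \cite{W} find the limit of the primal
formula when a nonsmooth problem is smoothed less and less. We reprove them
too, independently of the equivalence. In each case the curvature becomes
infinite off a subspace, and the Newton step is confined to that subspace. One
argument serves both losses and separable regularizers, and it avoids the $0/0$
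limit met in \cite{W}. For the nuclear norm we do not differentiate singular
vectors, so repeated and zero singular values need no separate treatment.

\subsection{Other Related Work}

To our knowledge the equivalence has been proved only in \cite{W} and in its
extended version \cite{W2}, which adds a third, proximal, method. Several ideas
that we use have other sources. Replacing a response by its leave-one-out
prediction is the leaving-out-one lemma of Craven and Wahba \cite{CW}; Xiang
and Wahba \cite{XW} developed approximate cross validation along these lines
for non-Gaussian data. Closest to our argument is that of Nobel, LeJeune and
Cand\`es \cite[Section 2 and Appendix A]{NLC}, who derive ALO by following the
fit as one response moves and express it through the hat matrix. See also
\cite{B1}. The usual link between the hat matrix and the Newton step is the
Sherman--Morrison formula. Isolating $P_{/i}$ before differentiating removes
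that step as well.

That conjugation commutes with second-order expansion is classical
\cite{Cr,R90}. For this part of the theorem we use the same chain rule as
\cite{W}, and only dispense with the explicit conjugates. The limit formulas
use three standard devices: smoothing the ramp function by a density \cite{CM},
imposing linear constraints through large weights \cite{VL}, and
differentiating a matrix square root through its defining equation \cite{Hi}.
The second-order structure of the nuclear norm itself is studied in
\cite{CST,Va}.

The accuracy of ALO in high dimensions is a separate question, for which we
refer to \cite{RM,B1,B2,Lin}.

\subsection{Notation}

The matrix $X$ has rows $x_j^\top$. We write $X_V$ for its rows in $V$ and
$X_{\cdot,A}$ for its columns in $A$. Dots denote derivatives of scalar
functions, and $e_i$ is a coordinate vector. For a convex function $f$, let
\[
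 f^*(w)=\sup_x\{w^\top x-f(x)\},\qquad
 \prox_f(z)=\argmin_u\{\tfrac12\|u-z\|^2+f(u)\}.
\]
We call $f$ \emph{twice differentiable at $a$} if it is differentiable near $a$
and $\nabla f$ is differentiable at $a$. Its \emph{surrogate} $\tilde f$ is
then its second-order Taylor polynomial at $a$.

\section{Preliminaries}

\subsection{Problem Description}

Throughout, $\ell_j=\ell(\cdot\,;y_j)$ and $R$ are closed proper convex
functions, and
\[
 P(\beta)=\sum_{j=1}^n\ell_j(x_j^\top\beta)+R(\beta),\qquad
 P_{/i}(\beta)=\sum_{j\ne i}\ell_j(x_j^\top\beta)+R(\beta).
\]
Let $\hb$ minimize $P$ and put $\hat y=X\hb$. When no argument is shown,
$\dot\ell_j$ and $\ddot\ell_j$ are evaluated at $\hat y_j$. The goal of ALO is
to approximate $x_i^\top\beta$ at the minimizer of $P_{/i}$.

\subsection{Primal and Dual Solutions}

The dual problem minimizes $\sum_j\ell_j^*(-\theta_j)+R^*(X^\top\theta)$. The
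one fact about conjugates that we need is the inversion rule for a closed
proper convex $f$ \cite[Theorem 23.5]{R70}:
\begin{equation}\label{eq:inv}
 w\in\partial f(x)\iff x\in\partial f^*(w).
\end{equation}
In the differentiable case the dual solution is $\hat\theta_j=-\dot\ell_j$, and
$X^\top\hat\theta=\nabla R(\hb)$. For the squared loss the dual solution is the
residual:
\begin{equation}\label{eq:res}
 \beta\text{ minimizes }\tfrac12\|z-X\beta\|^2+R(\beta)
 \quad\Longrightarrow\quad
 \prox_{R^*(X^\top\cdot)}(z)=z-X\beta.
\end{equation}
Indeed, $\theta=z-X\beta$ satisfies $X^\top\theta\in\partial R(\beta)$, so
$\beta\in\partial R^*(X^\top\theta)$. Thus $z-\theta=X\beta$ is a subgradient
of $R^*(X^\top\cdot)$ at $\theta$, which is the optimality condition for the
proximal map.

\section{The Dual Approximation}

The dual method \cite[Section 3.2]{W} first rescales the data:
\[
 K=\diag\big[\ddot\ell_j^*(-\hat\theta_j)^{1/2}\big],\qquad
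 X_u=K^{-1}X,\qquad y_u=K\hat\theta+K^{-1}\hat y.
\]
Let $J$ be the Jacobian of $\prox_{R^*(X_u^\top\cdot)}$ at $y_u$. The dual
prediction for observation $i$ is
\begin{equation}\label{eq:dual}
 \tilde y^{/i}_i=K_{ii}\,\tilde y^{/i}_{u,i},\qquad\text{where}\quad
 \tilde y^{/i}_{u,i}=y_{u,i}-\frac{K_{ii}\hat\theta_i}{J_{ii}}.
\end{equation}

\section{The Primal Approximation}

\subsection{Smooth Problems}

The primal method \cite{RM,W} takes one Newton step for $P_{/i}$ from $\hb$.
With $M_i=\nabla^2P_{/i}(\hb)$, this is
\begin{equation}\label{eq:primal}
 \tb=\hb+\dot\ell_i\,M_i^{-1}x_i,\qquad
 x_i^\top\tb=\hat y_i+a_i\dot\ell_i,\qquad a_i=x_i^\top M_i^{-1}x_i.
\end{equation}
Equivalently, $\tb$ is the exact solution of the surrogate leave-$i$-out
problem
\begin{equation}\label{eq:surr}
 \min_\beta\ \sum_{j\ne i}\tilde\ell_j(x_j^\top\beta)+\tilde R(\beta),
\end{equation}
with expansions taken at $\hat y_j$ and $\hb$. This is all that
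Section~\ref{sec:equiv} requires. For the nonsmooth problems we also use the
Sherman--Morrison form
\begin{equation}\label{eq:SM}
 a_i=\frac{H_{ii}}{1-\ddot\ell_iH_{ii}},\qquad H=X[\nabla^2P(\hb)]^{-1}X^\top,
\end{equation}
which holds, with $M_i$ invertible, whenever its right side is defined.

\subsection{Nonsmooth Losses}

Nonsmooth losses and nonsmooth separable regularizers both lead to objectives
of the form
\[
 P(\beta)=F(\beta)+\sum_kf_k(b_k^\top\beta),
\]
where $F$ is convex and $C^2$ and each $f_k:\RR\to\RR$ is convex. Put
$t_k=b_k^\top\hb$. Let $V$ be the set of $k$ for which $f_k$ is not
differentiable at $t_k$, and let $S$ be its complement. Optimality provides
$g_k\in\partial f_k(t_k)$ with
\begin{equation}\label{eq:kkt}
 \nabla F(\hb)+\sum_kg_kb_k=0.
\end{equation}

\begin{assumption}\label{ass}
The minimizer $\hb$ is unique. For $k\in S$, $f_k$ is $C^2$ near $t_k$. For
$k\in V$, the vectors $b_k$ are linearly independent and $g_k$ lies in the
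interior of $\partial f_k(t_k)$.
\end{assumption}

These are the conditions used in \cite[Appendix C]{W}, without its Lipschitz
and coercivity conditions. As there, each limit formula below is asserted
whenever it is defined, that is, when the inverses in it exist and its
denominators are nonzero.

Let $\phi$ be a smooth even probability density that is positive on $(-C,C)$
and zero elsewhere, with distribution function $\Phi$. Form $P_h$ by replacing
each $f_k$ with
\[
 f_{k,h}(t)=\int f_k(t-hw)\phi(w)\,dw.
\]
Let $\hb_h$ minimize $P_h$, and let $\tb_h$ be the Newton step
\eqref{eq:primal} for the smoothed problem.

\begin{theorem}[{\cite[Section 4.2]{W}}]\label{thm:loss}
Let $F=R$, $f_j=\ell_j$ and $b_j=x_j$, and suppose Assumption~\ref{ass} holds.
Set
\[
 Y=\nabla^2R(\hb)+\sum_{j\in S}\ddot\ell_jx_jx_j^\top,\qquad
 \Gamma=X_VY^{-1}X_V^\top,\qquad
 W=X\big(Y^{-1}-Y^{-1}X_V^\top\Gamma^{-1}X_VY^{-1}\big)X^\top.
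\]
Then $x_i^\top\tb_h\to\hat y_i+a_ig_i$ as $h\to0$, where
\[
 a_i=\frac{W_{ii}}{1-\ddot\ell_iW_{ii}}\quad(i\in S),\qquad
 a_i=\frac1{(\Gamma^{-1})_{ii}}\quad(i\in V).
\]
\end{theorem}

Here $g_j=\dot\ell_j$ for $j\in S$, and \eqref{eq:kkt} gives
$g_V=-(X_VX_V^\top)^{-1}X_V[\nabla R(\hb)+X_S^\top g_S]$. The sign of
$\nabla R$ in this expression is misprinted in \cite{W}.

\subsection{Nonsmooth Separable Regularizers}

\begin{theorem}[{\cite[Section 4.3]{W}}]\label{thm:reg}
Let $R(\beta)=\sum_kr(\beta_k)$. Take $F(\beta)=\sum_j\ell_j(x_j^\top\beta)$
with $C^2$ losses, $f_k=r$ and $b_k=e_k$, and suppose Assumption~\ref{ass}
holds. Write $A=S$ for the active set. Then, as $h\to0$,
\[
 x_i^\top\tb_h\to\hat y_i+\frac{H_{ii}\dot\ell_i}{1-H_{ii}\ddot\ell_i},\qquad
 H=X_{\cdot,A}\Big(X_{\cdot,A}^\top\diag[\ddot\ell_j]X_{\cdot,A}
   +\diag[\ddot r(\hb_k)]_{k\in A}\Big)^{-1}X_{\cdot,A}^\top.
\]
\end{theorem}

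Both theorems are proved in Appendix~\ref{app:smooth}.

\begin{remark}
In \cite{W} the kernel is said to have support $[-C,C]$. We read this as
positivity on $(-C,C)$, because interior zeros can make the conclusion false.
Suppose that $\phi$ has this support but vanishes at points
$0<w_k\uparrow w_*<C$. Take the squared loss, $r=|\cdot|$, $p=1$, $n=2$,
$x_1=x_2=1$, $y_1=2\Phi(w_*)-1>0$ and $y_2=0$. Then $\hb=0$, and the formula
predicts the limit $0$. The smoothed fit solves
$\beta+\Phi(\beta/h)=\Phi(w_*)$. Along $h=(\Phi(w_*)-\Phi(w_k))/w_k\to0$ it
equals $hw_k$, where $\ddot r_h=0$. So the Newton step for $i=1$ is
$2hw_k-y_1\to-y_1\neq0$.
\end{remark}

\section{Equivalence of the Two Approximations}\label{sec:equiv}

The main theorem contains both theorems of \cite[Section 5]{W}. Surrogates of
$\ell_j^*$ and $R^*$ are taken at $-\hat\theta_j$ and $X^\top\hat\theta$.

\begin{theorem}\label{thm:main}
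Let $\ell_j$, $\ell_j^*$ and $R$ be twice differentiable at $\hat y_j$,
$-\hat\theta_j$ and $\hb$ respectively.
\begin{enumerate}
\item[(a)] If $R^*$ is twice differentiable at $X^\top\hat\theta$, then every
$M_i$ is invertible. Moreover, the dual of the surrogate problem and the
surrogate of the dual problem,
\[
 \min_\theta\sum_j(\tilde\ell_j)^*(-\theta_j)+(\tilde R)^*(X^\top\theta)
 \qquad\text{and}\qquad
 \min_\theta\sum_j\widetilde{\ell_j^*}(-\theta_j)+\widetilde{R^*}(X^\top\theta),
\]
have the same objective up to a constant, and hence the same minimizer.
\item[(b)] If $M_i$ is invertible, then $J$ exists, $J_{ii}>0$, and
\[
 \tilde y_i^{/i}=x_i^\top\tb.
\]
Thus the dual prediction equals the primal prediction, which is the exact
leave-$i$-out prediction of the surrogate problem.
\item[(c)] If $M_i$ is invertible and $\tilde y_a$ is $y_u$ with its $i$th
entry replaced by $\tilde y^{/i}_{u,i}$, then
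\[
 \big[\prox_{(\tilde R)^*(X_u^\top\cdot)}(\tilde y_a)\big]_i=0.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. In \cite[Appendix B]{W} all of $\ell$,
$\ell^*$, $R$ and $R^*$ are assumed twice differentiable, so all three parts
apply in that setting. Parts (b) and (c) also allow $\nabla^2R(\hb)$ to be
singular, as it is when an intercept is left unpenalized.

\section{Application to the Nuclear Norm}

Let $X_j\in\RR^{p_1\times p_2}$ with $p_1\ge p_2$, let $\lambda>0$, and let
$\hat B$ minimize
\[
 \tfrac12\sum_j(y_j-\langle X_j,B\rangle)^2+\lambda\|B\|_*.
\]
Put $\hat y_j=\langle X_j,\hat B\rangle$ and $m=\operatorname{rank}\hat B$. The
subgradient $\hat G=\lambda^{-1}\sum_j(y_j-\hat y_j)X_j$ shares a singular
value decomposition (SVD) with $\hat B$; Appendix~\ref{app:nuc} constructs one.
Fix any such decomposition,
\begin{equation}\label{eq:svd}
 \hat B=U\diag[\sigma]V^\top,\qquad\hat G=U\diag[g]V^\top,
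\end{equation}
with $U,V$ orthogonal, and with $\sigma_k>0$ and $g_k=1$ for $k\le m$. Set
$\sigma_k=g_k=0$ for $k>p_2$. Define $\cX_{j,kl}=(U^\top X_jV)_{kl}$. On
$E=\{(k,l):\min(k,l)\le m\}$ define the matrix
\begin{equation}\label{eq:G}
 \cG_{kl,st}=\frac{\delta_{ks}\delta_{lt}-g_kg_l\,\delta_{kt}\delta_{ls}}
 {\sigma_k+\sigma_l}.
\end{equation}
Substituting $g_k=1$ for $k\le m$ and $\sigma_k=0$ for $k>m$ recovers the eight
cases listed in \cite{W}. As in \cite[Appendix E.3]{W}, the nuclear norm is
smoothed to
\[
 R_h(B)=\sum_{k\le p_2}\sqrt{\sigma_k(B)^2+h^2}=\tr\big[(B^\top B+h^2I)^{1/2}\big].
\]
Let $\tilde B^{/i}_h$ be the Newton step \eqref{eq:primal} for the smoothed
problem.

\begin{theorem}[{\cite[Section 6.2]{W}}]\label{thm:nuc}
Suppose that $\hat B$ is the unique minimizer and that $g_k<1$ for $k>m$. Then,
as $h\to0$,
\[
 \langle X_i,\tilde B_h^{/i}\rangle\to
 \hat y_i+\frac{H_{ii}}{1-H_{ii}}(\hat y_i-y_i),\qquad
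 H=\cX_{\cdot,E}\big(\cX_{\cdot,E}^\top\cX_{\cdot,E}+\lambda\cG\big)^{-1}
 \cX_{\cdot,E}^\top.
\]
\end{theorem}

The proof is in Appendix~\ref{app:nuc}.

\section{Discussion}

The proof of Theorem~\ref{thm:main} has a geometric reading. For the squared
loss, varying $y_i$ makes the pair $(\theta_i,x_i^\top\beta)$ trace a plane
curve. The leave-$i$-out prediction is the height of this curve at
$\theta_i=0$, and both methods replace the curve by its tangent at the
full-data fit. The primal method parametrizes the curve by $\theta_i$, and the
dual method parametrizes it by $y_i=\theta_i+x_i^\top\beta$. They agree because
a tangent line does not depend on the parametrization.

\appendix

\section{Proof of the Equivalence (Theorem \ref{thm:main})}\label{app:main}

\begin{proof}[Proof of (a)]
Let $f$ be twice differentiable at $a$, and $f^*$ at $\nabla f(a)$. By
\eqref{eq:inv}, $\nabla f^*\circ\nabla f$ is the identity near $a$. Linearizing
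at $a$ gives
\begin{equation}\label{eq:chain}
 \nabla\widetilde{f^*}\circ\nabla\tilde f=\mathrm{id}.
\end{equation}
So the affine map $\nabla\tilde f$ is invertible, with inverse
$\nabla\widetilde{f^*}$. By \eqref{eq:inv} its inverse is also
$\partial(\tilde f)^*$. Hence $(\tilde f)^*$ and $\widetilde{f^*}$ differ by a
constant. Apply this to each $\ell_j$ and to $R$. It also gives
$M_i\succeq\nabla^2R(\hb)\succ0$.
\end{proof}

\begin{proof}[Proof of (b)]
\emph{Rescaling.} By \eqref{eq:chain} for $f=\ell_j$, we have
$K_{jj}^2\ddot\ell_j=1$. Hence $\mu\mapsto\frac12(y_{u,j}-\mu/K_{jj})^2$ has
the same first two derivatives at $\hat y_j$ as $\ell_j$. Passing to the
squared loss with data $(X_u,y_u)$ therefore preserves $\hb$, $M_i$ and $\tb$.
The new residual is $K\hat\theta$, so $J$ and $\tilde y_a$ are unchanged and
both predictions are divided by $K_{ii}$. In (b) and (c) we may thus assume the
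squared loss, with $K=I$, $X_u=X$ and $y_u=y$.

\emph{Existence of $J$.} The Hessian $M=\nabla^2P(\hb)\succeq M_i$ is positive
definite, so $P>P(\hb)$ on every small sphere about $\hb$. Changing the
response to $y+v$ subtracts $v^\top X\beta$ from $P$, up to a constant. On a
given sphere the strict inequality persists for small $v$. By convexity the
perturbed problem then has a minimizer $\hb+d$ inside the sphere, and $d\to0$
as $v\to0$. Its optimality condition reads
$X^\top v=\nabla P(\hb+d)=Md+o(\|d\|)$, so $d=M^{-1}X^\top v+o(\|v\|)$. The fit
is thus differentiable in the response at $y$. By \eqref{eq:res}, $J$ exists
and is the Jacobian of the residual.

\emph{The identity.} Let $\beta(t)$ be the fit and $\theta_i(t)$ the $i$th
residual for the response $y+te_i$. Then
\[
 \nabla P_{/i}(\beta(t))=\theta_i(t)\,x_i,\qquad
 \theta_i(t)+x_i^\top\beta(t)=y_i+t.
\]
Differentiating at $t=0$ gives $M_i\dot\beta=J_{ii}x_i$ and
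$J_{ii}+x_i^\top\dot\beta=1$. Hence $J_{ii}(1+a_i)=1$. Since $a_i\geq0$, we
have $J_{ii}>0$, and by \eqref{eq:dual} and \eqref{eq:primal}
\[
 \tilde y_i^{/i}=y_i-(1+a_i)\hat\theta_i=\hat y_i-a_i\hat\theta_i=x_i^\top\tb.
 \qedhere
\]
\end{proof}

\begin{proof}[Proof of (c)]
The vector $\tb$ solves \eqref{eq:surr}. By (b) it also makes the nonnegative
term $\frac12(\tilde y_{a,i}-x_i^\top\beta)^2$ vanish. It therefore minimizes
the sum of the two, which is $\frac12\|\tilde y_a-X\beta\|^2+\tilde R(\beta)$,
and its $i$th residual is zero. Now apply \eqref{eq:res} to $\tilde R$.
\end{proof}

\section{Proofs of the Smoothing Limits (Theorems \ref{thm:loss} and
\ref{thm:reg})}\label{app:smooth}

\subsection{Limits of Minimizers, Curvatures and Inverses}

\begin{lemma}\label{lem:min}
Let $P:\RR^p\to\RR$ be convex with a unique minimizer $\hb$. Let $P_h\ge P$ be
continuous, with $P_h(\hb)\to P(\hb)$. Then $P_h$ has minimizers, and any
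choice of them satisfies $\hb_h\to\hb$.
\end{lemma}

\begin{proof}
On the unit sphere about $\hb$, the minimum of $P$ exceeds $P(\hb)$. By
convexity $P$, and hence $P_h$, tends to infinity at infinity. So $\hb_h$
exists, and $P(\hb_h)\le P_h(\hb_h)\le P_h(\hb)\to P(\hb)$. Thus $\hb_h$ stays
bounded, and each of its limit points minimizes $P$.
\end{proof}

\begin{lemma}\label{lem:curv}
Under Assumption~\ref{ass}, $\hb_h\to\hb$, and at $t_{k,h}=b_k^\top\hb_h$ we
have
\[
 \dot f_{k,h}(t_{k,h})\to g_k,\qquad
 \ddot f_{k,h}(t_{k,h})\to
 \begin{cases}\ddot f_k(t_k),&k\in S,\\ +\infty,&k\in V.\end{cases}
\]
\end{lemma}

\begin{proof}
Jensen's inequality gives $P_h\ge P$, and $P_h\to P$ pointwise, so
Lemma~\ref{lem:min} applies. For $k\in S$ both limits follow from the
continuity of $\dot f_k$ and $\ddot f_k$ near $t_k$. Subtracting \eqref{eq:kkt}
from $\nabla P_h(\hb_h)=0$ then gives
$\sum_{k\in V}(\dot f_{k,h}(t_{k,h})-g_k)b_k\to0$. Linear independence yields
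the first limit for $k\in V$.

Fix $k\in V$ and drop it from the notation. Let
$\partial f(t)=[\alpha,\alpha+c]$, where $c>0$. Then $f$ is the sum of the ramp
$c\,(\,\cdot-t)_+$ and a convex function that has derivative $\alpha$ at $t$.
The one-sided derivatives of the latter are continuous at $t$, and its
smoothing is convex. With $w_h=(t_h-t)/h$, smoothing the two summands gives
\[
 \dot f_h(t_h)=c\,\Phi(w_h)+\alpha+o(1),\qquad
 \ddot f_h(t_h)\ge c\,\phi(w_h)/h.
\]
Hence $\Phi(w_h)\to(g-\alpha)/c\in(0,1)$. So $w_h$ converges to a point of
$(-C,C)$, where $\phi>0$, and $\ddot f_h(t_h)\to\infty$.
\end{proof}

\begin{lemma}\label{lem:stiff}
Let $T$ be a subspace, and let $Q_h\to Q$ and $N_h$ be symmetric matrices.
Suppose that $N_h$ vanishes on $T$, that its eigenvalues on $T^\perp$ tend to
$+\infty$, and that the block $Q_{TT}$ of $Q$ on $T$ is invertible. Then
$Q_h+N_h$ is invertible for small $h$, and in the splitting $T\oplus T^\perp$
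\[
 (Q_h+N_h)^{-1}\to\diag[Q_{TT}^{-1},0].
\]
That is, $(Q_h+N_h)^{-1}x$ tends to the unique $d\in T$ with $Qd-x\perp T$.
\end{lemma}

\begin{proof}
Let $D_h=\diag[I,(N_h|_{T^\perp})^{-1/2}]$, which tends to $\diag[I,0]$. Then
$Z_h=D_h(Q_h+N_h)D_h$ tends to $\diag[Q_{TT},I]$, and
$(Q_h+N_h)^{-1}=D_hZ_h^{-1}D_h$.
\end{proof}

\subsection{Derivation of the Two Formulas}

In each Hessian below, let $N_h$ be the sum of those terms
$\ddot f_{k,h}(t_{k,h})b_kb_k^\top$ with $k\in V$ that occur in it, and let
$Q_h$ be the rest. By Lemma~\ref{lem:curv}, $Q_h$ converges and the weights in
$N_h$ tend to infinity. So we may use Lemma~\ref{lem:stiff}, with $T$ the
orthogonal complement of those $b_k$. Write $H_h$ for the matrix in
\eqref{eq:SM} for the smoothed problem. The fitted value and the slope of the
loss in \eqref{eq:primal} converge by Lemma~\ref{lem:curv}, so only the limit
of the coefficient $a_i$ remains to be found.

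\begin{proof}[Proof of Theorem \ref{thm:reg}]
For the full Hessian, $T$ is spanned by the active coordinate vectors. Hence
$H_h\to H$, and \eqref{eq:SM} gives the result.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:loss}]
The matrix $Y$ is positive semidefinite and invertible, so its block on any
subspace is invertible.

For $i\in S$ use the full Hessian, for which $Q=Y$ and $T=\ker X_V$. The vector
\[
 d=Y^{-1}\big(x_i-X_V^\top\Gamma^{-1}X_VY^{-1}x_i\big)
\]
satisfies $X_Vd=0$ and $Yd-x_i\perp T$. Thus $(H_h)_{ii}\to x_i^\top d=W_{ii}$,
and \eqref{eq:SM} applies.

For $i\in V$ use the leave-$i$-out Hessian, for which $Q=Y$ and
$T=\ker X_{V\setminus\{i\}}$. Put $\nu=\Gamma^{-1}e_i/(\Gamma^{-1})_{ii}$ and
$d=Y^{-1}X_V^\top\nu$. Then $X_Vd=e_i/(\Gamma^{-1})_{ii}$, so $d\in T$. Also
$\nu_i=1$, so $Yd-x_i\perp T$. The coefficient in \eqref{eq:primal} therefore
tends to $x_i^\top d=1/(\Gamma^{-1})_{ii}$.
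\end{proof}

\section{Proof of the Nuclear Norm Formula (Theorem \ref{thm:nuc})}
\label{app:nuc}

\subsection{Derivatives of the Smoothed Norm}

\begin{lemma}\label{lem:hess}
Let $B=U\diag[\tau]V^\top$ be any SVD of a $p_1\times p_2$ matrix. Set
$\tau_k=0$ for $k>p_2$, $s_k=\sqrt{\tau_k^2+h^2}$ and $\gamma_k=\tau_k/s_k$.
Then $\nabla R_h(B)=U\diag[\gamma]V^\top$, and the second derivative of $R_h$
at $B$ in the direction $U\Delta V^\top$ is
\begin{equation}\label{eq:hess}
 \sum_{k,l}\frac{\big(1+h^2/(s_ks_l)\big)\Delta_{kl}^2
 -\gamma_k\gamma_l\,\Delta_{kl}\Delta_{lk}}{s_k+s_l},
\end{equation}
where $\Delta$ is padded with zero columns to make it square.
\end{lemma}

\begin{proof}
The function $R_h$ is orthogonally invariant, and appending zero columns
changes it by a constant. So we may assume that $B=\diag[\tau]$ is square. The
square root is smooth on positive definite matrices, so we can expand
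\[
 \big((B+t\Delta)^\top(B+t\Delta)+h^2I\big)^{1/2}=\diag[s]+tL+t^2Z+O(t^3),
\]
with $L$ and $Z$ symmetric. Squaring and comparing coefficients gives
\[
 (s_k+s_l)L_{kl}=\tau_k\Delta_{kl}+\tau_l\Delta_{lk},\qquad
 2s_lZ_{ll}=\sum_k(\Delta_{kl}^2-L_{kl}^2).
\]
The first derivative is $\tr L=\sum_k\gamma_k\Delta_{kk}$, as claimed. The
second is $2\tr Z=\sum_{k,l}(\Delta_{kl}^2-L_{kl}^2)/s_l$. By symmetry in $k$
and $l$,
\[
 \sum_{k,l}\frac{L_{kl}^2}{s_l}
 =\sum_{k,l}\frac{(s_k+s_l)L_{kl}^2}{2s_ks_l}
 =\sum_{k,l}\frac{\tau_k^2\Delta_{kl}^2+\tau_k\tau_l\Delta_{kl}\Delta_{lk}}
 {s_ks_l(s_k+s_l)}.
\]
Now \eqref{eq:hess} follows from $s_k(s_k+s_l)-\tau_k^2=s_ks_l+h^2$.
\end{proof}

\subsection{Passage to the Limit}

\begin{proof}[Proof of Theorem \ref{thm:nuc}]
Since $\|B\|_*\le R_h(B)\le\|B\|_*+p_2h$, Lemma~\ref{lem:min} shows that the
smoothed fit $\hat B_h$ tends to $\hat B$. By optimality,
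\[
 \nabla R_h(\hat B_h)=\lambda^{-1}\sum_j(y_j-\langle X_j,\hat B_h\rangle)X_j
 \to\hat G.
\]
Apply Lemma~\ref{lem:hess} to an SVD $\hat B_h=U_h\diag[\tau]V_h^\top$ with
$\tau$ nonincreasing. Any sequence $h\to0$ has a subsequence along which $U_h$
and $V_h$ converge. Their limits $U,V$ diagonalize both $\hat B$ and $\hat G$.
They thus give a decomposition \eqref{eq:svd}, with $s_k\to\sigma_k$ and
$\gamma_k\to g_k$.

Work along this subsequence in the orthonormal coordinates $U_h^\top BV_h$. In
them the design matrix $\cX_h$ tends to $\cX$. Split \eqref{eq:hess} into the
terms in $E$ and the remaining terms. The two parts involve disjoint sets of
coordinates. In $E$ we have $h^2/(s_ks_l)\le h/\max(s_k,s_l)\to0$, so the first
part tends to the quadratic form of $\cG$. Since
$2\Delta_{kl}\Delta_{lk}\le\Delta_{kl}^2+\Delta_{lk}^2$, the second part is at
least
\[
 \sum_{k,l>m}\frac{1-\gamma_k\gamma_l}{s_k+s_l}\,\Delta_{kl}^2 .
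\]
Each of these coefficients tends to $+\infty$, because $g_kg_l<1$ and
$s_k+s_l\to0$. Let $N_h$ be $\lambda$ times the second part, and let $Q_h$ be
$\cX_h^\top\cX_h$ plus $\lambda$ times the first. Lemma~\ref{lem:stiff}, with
$T$ spanned by the coordinates in $E$, gives $H_h\to H$ along the subsequence.

It remains to see that $H$ is the same for all decompositions \eqref{eq:svd}.
The operator
\[
 \mathcal L(D)=(\hat B\hat B^\top)^{1/2}D+D(\hat B^\top\hat B)^{1/2}
\]
multiplies the coordinate $(U^\top DV)_{kl}$ by $\sigma_k+\sigma_l$. So $T$,
viewed as a space of matrices, is the range of $\mathcal L$, and \eqref{eq:G}
represents the map $D\mapsto(\mathcal L|_T)^{-1}(D-\hat GD^\top\hat G)$ on $T$.
Neither description involves $U$ or $V$, so $H$ does not depend on them. Hence
$H_h\to H$ as $h\to0$, and \eqref{eq:primal} and \eqref{eq:SM} complete the
proof.
\end{proof}

\end{document}
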